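# Connectivity of Generalized Nearest-Neighbor Graphs: Order log log n Neighbors Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized nearest-neighbor graph of Pál, Póczos and Szepesvári joins each sample point to its $s$-th nearest neighbor for every $s$ in a prescribed set $S$ of ranks. We ask how small $S$ can be if the graph on $n$ i.i.d. points in $[0,1]^d$, $d\ge2$, is to be connected. The usual choice $S=\{1,\dots,k\}$ needs order $\log n$ ranks. We show that $\log_2\log n+O(1)$ ranks suffice, none larger than a power of $\log n$. We also show that this order is optimal among all sets of polylogarithmic ranks, and for considerably larger ranks as well.

## 1 Introduction

Nearest-neighbor graphs are used in entropy estimation, clustering, manifold learning and wireless networks. For estimating Rényi entropy, Pál, Póczos and Szepesvári (2010) introduced a version $NN_S$ in which a point may skip neighbors. With $S=\{1,3,4\}$, for instance, it is joined to its first, third and fourth nearest neighbors. Their consistency results and rates have the same form for every fixed $S$, which leaves one wondering what skipping can achieve. We study this for connectivity, with the out-degree $|S|$ as the cost.

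Without skipping, order $\log n$ neighbors are needed (Xue and Kumar, 2004; Balister et al., 2005). The established way of saving edges is to choose neighbors at random from a larger pool. When the pool has polylogarithmic size, this still requires at least order $\sqrt{\log n/\log\log n}$ choices per point (Broutin et al., 2014).

Our first contribution is that a deterministic set of ranks does exponentially better. A constant number of initial ranks, followed by a geometric progression of length $\log_2\log n+O(1)$, connects the graph.

Our second and main contribution is a lower bound of the same order that makes no assumption on how the ranks are spaced. The classical obstruction to connectivity is a tight cluster of more than $\max S$ points, and it is far too unlikely when $\max S\gg\log n$. We construct a different one, spread over the vertices of a projected hypercube.

Section 2 states the problem, and Sections 3 and 4 give the two bounds. Sections 5 and 6 discuss related work and open problems. The proofs are in the appendix.

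## 2 The Formal Definition of the Problem

Fix $d\ge2$ and a Lipschitz density $f$ on $[0,1]^d$ with $\inf f>0$. Let $V_n$ be an i.i.d. sample of size $n$ from $f$. For a finite non-empty set $S$ of positive integers, the directed graph $NN_S(V_n)$ has an edge from each point to its $s$-th nearest neighbor for every $s\in S$. Almost surely there are no ties.

The terms *connected* and *component* refer to the underlying undirected graph. The graph is *rooted* if some vertex can be reached from every vertex by a directed path. A rooted graph is connected. We want to determine

$$m^*(n,K)=\min\big\{|S| : S\subseteq\{1,\dots,K\},\ \Pr[NN_S(V_n)\text{ is connected}]\ge 1/2\big\}.$$

The bound $K$ keeps the edges local. Logarithms without a subscript are natural.

## 3 A Sparse Set of Ranks

**Theorem 1 (Upper Bound).** *There are integers $k,b\ge2$, depending only on $d$ and $f$, with the following property. Let $h=\lceil\log_2\log n\rceil+2$ and*
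$$S=\{1,\dots,k\}\cup\{kb,kb^2,\dots,kb^h\}.$$
*Then $NN_S(V_n)$ is rooted with probability $1-O(n^{-2})$.*

The edge of rank $kb^i$ lets a point escape from a region where the smaller ranks have failed, unless it lands in a second such region. Each new rank therefore roughly squares the probability of failure.

## 4 Traps and the Lower Bound

**Theorem 2 (Lower Bound).** *There is $\delta=\delta(d)>0$ with the following property. Suppose that*
$$2^{|S_n|}\log(2+\max S_n)\le(\log n)^{\delta}.$$
*Then for every $\epsilon>0$, with probability tending to one, $NN_{S_n}(V_n)$ has at least $n^{1-\epsilon}$ components.*

The set in Theorem 1 has maximum $(\log n)^{O(1)}$, so the two theorems give the following.

**Corollary 3 (Optimal Order).** *There is $A=A(d,f)$ such that, for all large $n$ and all $K$ with $(\log n)^A\le K\le\exp((\log n)^{\delta/3})$,*
$$\frac\delta2\log_2\log n\ \le\ m^*(n,K)\ \le\ \log_2\log n+O(1).$$

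Theorem 2 is proved by building a *trap*, a non-empty set of points that no edge enters or leaves. In the set $\{\sum_i\varepsilon_ir_iu_i:\varepsilon_i\in\{0,1\}\}$, where the $u_i$ are unit vectors, every point has a partner at each distance $r_i$. We choose the $r_i$ so that the partners have approximately the ranks in $S$.

It remains to make these ranks exact and to remove all incoming edges. The difficulty is that moving one point normally changes many ranks. We use pairs of small groups placed almost antipodally around the trap points. A generic observer sees one group in front of those trap points and the other behind them. The pair can therefore be adjusted for one chosen observer without affecting the others.

## 5 Further Related Works

For uniform points in the plane, Balister et al. (2005) showed that the connectivity threshold of the ordinary $k$-nearest-neighbor graph lies between $0.3043\log n$ and $0.5139\log n$. The closest work we know on deterministic skipping is the preprint arXiv:1410.7955. It keeps the farthest $j$ of the $k$ nearest neighbors and reports experimentally that $S=\{3,4,5\}$ connects samples of up to about $10^3$ points.

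More is known about random choices. Broutin et al. (2014) found the threshold $\sqrt{2\log n/\log\log n}$ for choices from a ball containing a large multiple of $\log n$ points. Their Theorem 2 is the lower bound quoted in the introduction. If the ball contains a power of $n$ points, a constant number of choices suffices (Broutin, Devroye and Lugosi, 2015).

Linderman et al. (2020) obtain a component of size $n-o(n)$ from order $\log\log n$ random neighbors among the nearest $O(\log n)$. Their graph is not connected, and they raise the problem of obtaining connectivity with about as many edges. Theorem 1 achieves that edge count, with a polylogarithmic pool. Sparser connected graphs, such as spanning trees, are of course available if the ranks used may adapt to the sample.

The squaring recursion in Appendix A is a standard form of renormalization; see, for example, Gouéré (2008). The lower bound uses Brouwer's theorem and the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4).

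## 6 Conclusions and Open Problems

Skipping neighbors reduces the out-degree needed for connectivity from order $\log n$ to order $\log\log n$, and no set of polylogarithmic ranks achieves a smaller order. Our constants are large, and we make no claim about moderate sample sizes.

We have not determined the leading constant of $m^*(n,K)$. Is it the constant $1$ of Theorem 1? The range of $K$ outside Corollary 3 is also open. In particular, we do not know how many ranks are needed when $K$ is a large multiple of $\log n$.

## A Proof of the Upper Bound

Let $0<f_-\le f\le f_+$ and $k_0=\lceil4f_+(7\sqrt d)^d\rceil$. Take an integer $A_0\ge2$ with $f_-A_0^d/2>k_0$. Put
$$A_1=\lceil\sqrt dA_0\rceil+1,\qquad \ell=8A_1+3,\qquad b=\ell^d,\qquad k=k_0\mu,$$
where $\mu$ is a large integer fixed below.

For large $n$, choose $a_0$ so that $\mu\le na_0^d\le2\mu$ and $1/(a_0\ell^h)$ is an integer. This integer tends to infinity. For $0\le i\le h$, partition $[0,1]^d$ into *$i$-cubes* of side $a_i=a_0\ell^i$. We measure the distance between $i$-cubes in *steps*, using the maximum norm on their indices. For an $i$-cube $Q$, let $Q^+$ be the union of the $i$-cubes within $A_1$ steps of it.

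An $i$-cube is *regular* if it contains between $f_-\mu b^i/2$ and $4f_+\mu b^i$ points. An $i$-cube $Q$ is *bad* if either of the following holds:

- $Q^+$ contains an irregular $i$-cube.
- $i\ge1$ and $Q^+$ contains two bad $(i-1)$-cubes more than $4A_1$ steps apart.

Otherwise $Q$ is *good*.

Let $x$ be a sample point in a good $i$-cube $Q$. The ball of radius $2\sqrt d\,a_i$ about $x$ meets at most $(7\sqrt d)^d$ cubes, so it holds at most $kb^i$ points. A block of $A_0^d$ cubes containing $Q$ holds more than $kb^i$ points. Hence

$$\text{the $kb^i$-th neighbor of $x$ lies in $Q^+$, at distance more than $2\sqrt d\,a_i$ from $x$.}\tag{1}$$

**Lemma 4 (Escape).** *Each good $i$-cube can be assigned a strongly connected component that is reachable from all its sample points. Good $i$-cubes sharing a face receive the same component.*

*Proof.* For $i=0$, (1) shows that the points of two such cubes are all joined to each other in both directions.

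Let $Q$ be good at level $i\ge1$. The bad $(i-1)$-cubes in $Q^+$ lie in a box $Z$ with at most $4A_1+1$ of them along each side. The $(i-1)$-cubes of $Q^+\setminus Z$ are connected through faces. Indeed, each lies in a coordinate layer of $Q^+$ that misses $Z$, such layers exist in every direction, and layers in different directions meet. Here we use $d\ge2$. By induction these cubes share one component, which we assign to $Q$.

Points of $Q\setminus Z$ reach this component. Since $\operatorname{diam}Z<2\sqrt d\,a_i$, (1) gives every point of $Q\cap Z$ an edge into $Q^+\setminus Z$, so these points reach it too.

Finally, let $Q'$ be an adjacent good cube with box $Z'$. Since $\ell>2(4A_1+1)$, some $(i-1)$-cube of $Q$ misses $Z\cup Z'$. So $Q$ and $Q'$ receive the same component. ∎

*Proof of Theorem 1.* First take a Poisson process of intensity $nf$, and let $p_i$ be the largest probability that an $i$-cube is bad. The state of an $i$-cube depends only on the points within $2A_1$ steps of it. Thus cubes more than $4A_1$ steps apart are independent. With $B=((2A_1+1)\ell)^{2d}$, Chernoff's bound gives
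$$p_0\le Be^{-c\mu},\qquad p_i\le Be^{-c\mu b^i}+Bp_{i-1}^2,$$
where $c>0$ depends only on $f$. Choose $\mu$ so that $Be^{-c\mu b^i}\le e^{-2^i}/(4B)$ for all $i$. By induction, $p_i\le e^{-2^i}/(2B)$, so $p_h\le n^{-4}$.

There are at most $n$ cubes at level $h$. Conditioning on exactly $n$ points multiplies probabilities by $O(\sqrt n)$. So for $V_n$ all $h$-cubes are good with probability $1-O(n^{-2})$, and Lemma 4 applies. ∎

## B The Skeleton of a Trap

The notation of Appendix A is no longer in use. Balls are open, and volume is normalized so that $\operatorname{Vol}B(x,r)=r^d$. Put
$$m=|S|,\qquad K=\max S,\qquad L=\lceil(2^m\log(K+2))^C\rceil.$$
We first choose a large integer $\lambda=\lambda(d)$, set $\Lambda=\lambda^d$, and then choose a large constant $C=C(d,\lambda)$. Implicit constants never depend on $S$ or $C$. In this section they do not depend on $\lambda$ either.

### B.1 The Model Core

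Let $\Pi$ be the plane of the first two coordinates. We write $\det(v,w)$ for the determinant of the projections of $v,w$ to $\Pi$. In $\Pi$, let $e=(1,1)$ and $u_0=(3,1)/\sqrt{10}$. Choose an orthonormal basis $b_1,\dots,b_d$ of $\mathbb R^d$ with $\langle b_j,u_0\rangle=d^{-1/2}$. The *model core* consists of:

- two *trap sites* $\pm(1,0)$;
- two *keys* $\pm(1,-2)$, each belonging to the trap site with the same sign;
- $2d$ *shields* $\pm\sigma b_j$, where $\sigma\ge10\sqrt d$.

Fix $\sigma$ and a short closed arc $I$ of unit vectors of $\Pi$ around $u_0$ so that the following hold for all $u\in\pm I$.

- **(M1)** Ordered by $\langle\cdot,u\rangle$, the sites form five strictly separated classes: $d$ shields, a trap site, both keys, the other trap site, and $d$ shields.
- **(M2)** $\det(a-b,u)\ne0$ for each trap site $a$ and each other site $b$.
- **(M3)** $|\langle u,e\rangle|\ge1$.

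Direct calculation verifies these conditions, strictly, at $u_0$ for all but finitely many $\sigma$. They extend to an arc by continuity.

### B.2 Choice of Scale

List the numbers $s$, $s'-s$ and $(s'^{1/d}-s^{1/d})^d$, where $s\in S$ and $s'$ is the next element of $S$, if there is one. Counted with multiplicity, the list has at most $3m$ entries.

**Lemma 5 (Scale).** *There is an integer $q\in[L^2,L^3]$ such that, for every integer $t\ge1$, fewer than $t$ entries lie in $[q\Lambda^{-t},q\Lambda^t]$.*

*Proof.* Exclude the integer $x$ if some interval $[x-t,x+t]$ contains at least $t$ of the base-$\Lambda$ logarithms of the entries. Greedy selection by decreasing length gives disjoint such intervals whose threefold dilations cover all excluded integers. Their radii sum to at most $3m$, so at most $21m$ integers are excluded. For large $C$, the interval $[L^2,L^3]$ contains more than $21m$ powers of $\Lambda$. ∎

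Thus the $t$-th smallest entry above $q$ exceeds $q\Lambda^t$, and the $t$-th largest entry below $q$ is less than $q\Lambda^{-t}$.

Call a rank in $S$ *low* if it is below $q$, and *high* otherwise. Split the high ranks at the gaps exceeding $q$ into *windows* $W_1<\dots<W_h$, where $0\le h\le m$. With $w_i=\min W_i$,
$$w_i>\Lambda^iq,\qquad w_{i+1}-w_i>\Lambda q,\qquad\sum_i(\max W_i-w_i)\le2q/\Lambda.$$
Define
$$\Delta=4^{m(d+1)},\qquad N=25(4d+6)m^22^mL,\qquad g_i=\max W_i-w_i+m+2\Delta,$$
$$G=2\sum_ig_i+2m^2N,\qquad D=2m+(2d+2)q+2G,$$
$$\rho=D^{1/d},\qquad t_i=w_i-dq-G-m-\Delta.$$
For large $\lambda$ and $C$ we have
$$G<q,\qquad D\le(2d+5)q,\qquad q^{1/d}\le\rho\le3q^{1/d},\qquad0\le w_i-t_i\le D.\tag{2}$$

### B.3 Radii and Directions

Given radii $r_i$ and directions $u_i\in I$, let
$$X=\Big\{\sum_{i=1}^h\varepsilon_ir_iu_i:\varepsilon\in\{0,1\}^h\Big\}.$$
We call its elements *nodes*. The *$i$-th partner* of a node is obtained by changing $\varepsilon_i$. The balls $B(x,\rho)$, $x\in X$, are the *holes*, and $\Omega$ is the complement of their union.

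**Lemma 6 (Skeleton).** *The radii and directions can be chosen so that:*

*(a) $|r_i-w_i^{1/d}|\le\rho$, $\ r_{i+1}^d-r_i^d\ge1$, and $|\det(u_i,u_j)|\ge1/(\lambda m)$ for $i\ne j$.*

*(b) The $2^h$ nodes are at least $\rho\sqrt\lambda$ apart. A ball of radius $t\ge\rho$ contains at most $(2t/\rho)^{1/2}$ of them.*

*(c) If distinct nodes $x,x'$ are not partners, then $\big||x-x'|-r_i\big|\ge2\rho$ for all $i$.*

*(d) $\operatorname{Vol}(B(x,r_i)\cap\Omega)+D\,|X\cap B(x,r_i)|=t_i$ for all $x\in X$ and all $i$.*

*Proof. Radii.* Let $\psi(r,r')$ be the volume of the intersection of $B(0,r)$ with a ball of radius $\rho$ centered at distance $r'$ from $0$. We solve
$$r_i^d=t_i-(i-1)D+\sum_{j=1}^h\psi(r_i,r_j),\qquad1\le i\le h,\tag{3}$$
in the box $|r_i-w_i^{1/d}|\le\rho$.

Put $\chi=w_i^{1/d}/\rho\ge\lambda^i/3$. A nonzero summand in (3) requires $w_j^{1/d}\le w_i^{1/d}+3\rho$, and hence $j\le\log_\lambda(3\chi+9)$. The right side of (3) therefore differs from $w_i=D\chi^d$ by at most $2D\log_\lambda(3\chi+9)\le D\chi$. So its $d$-th root is within $\rho$ of $w_i^{1/d}$, and Brouwer's theorem gives a solution. Note that $r_i\ge\rho\lambda^i/4$.

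*Directions.* Consider sums $z=\sum_j\varepsilon_jr_ju_j$ with $\varepsilon_j\in\{-1,0,1\}$. The *order* of such a sum is the last index with $\varepsilon_j\ne0$. We choose $u_1,u_2,\dots$ in turn so that the determinant bound holds and:

1. A sum of order $j$ has length at least $\rho\lambda^{j/2}$.
2. The length of a sum with at least two nonzero terms differs by at least $3\rho$ from every $s^{1/d}$, $s\in S$.

At step $i$, the determinant bound excludes directions of total angle $O(1/\lambda)$. Condition 1 excludes an angle $O(3^i\lambda^{-i/2})$.

For condition 2, fix a sum $z$ of order $j<i$ and put $\nu=\min(|z|,r_i)\ge\rho\lambda^{j/2}$. As $u$ varies, $|r_iu+z|$ stays in an interval of length $2\nu$. By Lemma 5, the gaps below $q^{1/d}$ between consecutive numbers $s^{1/d}$ sum to at most $\rho$. Also, only $O(\log(\nu/\rho))$ gaps lie between $q^{1/d}$ and $8\nu$. So the forbidden values of $|r_iu+z|$ are covered by $O(\log(\nu/\rho))$ intervals of length $7\rho$.

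By the law of cosines, each of these intervals confines the cosine of the angle between $u$ and $z$ to an interval of length $O(\rho/\nu)$. Thus $z$ excludes an angle
$$O\big(\sqrt{\rho/\nu}\,\log(\nu/\rho)\big)=O(\lambda^{-j/6}).$$
There are at most $3^j$ sums of order $j$, and the sums $-r_iu+z$ are covered by symmetry. For large $\lambda$ the total excluded angle is less than the length of $I$, so $u_i$ exists.

*Verification.* Condition 2 gives (c). Condition 1 gives the separation in (b). It also shows that nodes in a ball of radius $t$ agree in every coordinate $j$ with $\rho\lambda^{j/2}>2t$, which gives the count in (b) when $\lambda\ge16$.

Since the holes are disjoint, $U(r)=r^d-\sum_j\psi(r,r_j)$ is the volume of $B(0,r)\setminus\bigcup_jB(r_ju_j,\rho)$. So $U$ is nondecreasing, and its increments are at most those of $r^d$. By (3),
$$U(r_{i+1})-U(r_i)=w_{i+1}-w_i-D\ge1,$$
which completes (a).

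By (c), the sphere $\partial B(x,r_i)$ cuts only holes of partners of $x$. Every other hole inside it has volume $D$, which cancels the contribution of its node. Exactly $i-1$ partners lie in $B(x,r_i)$. So (d) is equation (3). ∎

## C The Background

Put $R=KL^4$, so that $\log R\le L$. All holes and all balls $B(x,r_i)$ lie in $B(0,R)$. Divide $Q=[-20dR,20dR]^d$ into *cells* of side $R$, and let $\eta$ be a unit-rate Poisson process on $Q$. We call its points *background points*.

Let $J$ be the set of numbers $s-\alpha D-G-\beta q-\gamma$, where $s\in S$ and the integers $\alpha,\beta,\gamma$ satisfy
$$0\le\alpha<2^m,\qquad0\le\beta\le2d+2,\qquad0\le\gamma<2m.\tag{4}$$
Then $25L|J|\le N$. A point $y\in\eta$ is a *suspect* for a node $x$ if $|y-x|\le8dR$ and $\eta(B(y,|y-x|))\in J$.

Let $H$ be the event that all of the following hold.

- **(H1)** The holes are empty.
- **(H2)** $|\eta(B(x,r_i))-\operatorname{Vol}(B(x,r_i)\cap\Omega)|\le\Delta$ for all $x\in X$ and all $i$.
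- **(H3)** Every cell has more than $K+N$ points, and $\eta(Q)\le2\operatorname{Vol}Q$.
- **(H4)** Every node has at most $N$ suspects.
- **(H5)** For distinct $y,y'\in\eta$, distinct nodes $x,x'$, distinct model sites $a,b$ and every $i$, each of the following has absolute value at least $\theta=e^{-L^2}$:
$$|y-x|-|y-y'|,\qquad|y-x|-|y-x'|,\qquad|y-x|-r_i,$$
$$\det(y-x,y'-x),\qquad\det(y-x,u_i),\qquad\langle y-x,u_i\rangle,\qquad\langle y-x,a-b\rangle.$$

**Lemma 7 (Background).** $\Pr[H]\ge e^{-L^5}$.

*Proof.* The event (H1) has probability $e^{-2^hD}\ge e^{-L^4}$. Condition on it.

There are fewer than $4^m$ balls in (H2). Lifting them to half-spaces in $\mathbb R^{d+1}$ shows that they generate at most $\Delta$ atoms of positive volume. An atom inside a ball has volume $O(K)$. A Poisson variable of mean $v$ equals $\lfloor v\rfloor$ with probability at least a constant times $(1+v)^{-1/2}$. If this happens in $\Omega\cap A$ for every such atom $A$, then (H2) holds. By independence, (H2) has probability at least $e^{-L/2}$.

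It now suffices to show that each of (H3)–(H5) fails with probability at most $e^{-L}$. For (H3) this is Chernoff's bound, since the holes have total volume at most $L^4$ and $R^d\ge K^2L^8$.

For (H5), each violation puts a point in a thin slab or shell. In the case of $\det(y-x,y'-x)$, either the projection of $y-x$ is shorter than $\sqrt\theta$, or $y'$ lies in a slab of width $2\sqrt\theta$. So the expected number of violations is at most $R^{O(1)}\sqrt\theta\le e^{-L}$.

For (H4), fix $x$ and $j\in J$. Let $Y$ count the suspects with $\eta(B(y,|y-x|))=j$. By the Mecke formula,
$$\mathbb E[Y(Y-1)\cdots(Y-L+1)]\le\mathbb E[(\operatorname{Vol}Z)^L],$$
where
$$Z=\{y:\rho\le|y-x|\le8dR,\ \ j-L\le\eta(B(y,|y-x|))<j\}.$$

Fix a unit vector $u$. The balls $B(x+tu,t)$ increase with $t$, so their counts form a unit Poisson process run on the clock $v(t)=\operatorname{Vol}(B(x+tu,t)\cap\Omega)$. We claim that $dv\ge\frac14\,d(t^d)$ for $t\ge\rho$.

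The hemisphere farther from $x$ advances with normal speed at least one and misses the hole at $x$. It can meet other holes only if $3t\ge\rho\sqrt\lambda$. By Lemma 6(b) it meets $O((t/\rho)^{1/2})$ of them, and each covers a fraction $O(\rho/t)$ of it. Together they cover a fraction $O(\lambda^{-1/4})\le1/2$, which proves the claim.

Hence the length of $\{t^d:x+tu\in Z\}$ is stochastically at most $4\Gamma$, where $\Gamma$ is a sum of $L$ independent standard exponentials. The volume of $Z$ is the average of this length over $u$. By Jensen's inequality,
$$\mathbb E[(\operatorname{Vol}Z)^L]\le4^L\,\mathbb E\Gamma^L\le(8L)^L.$$
So $\Pr[Y\ge25L]\le3^{-L}$. There are at most $L$ pairs $(x,j)$, and $L3^{-L}\le e^{-L}$. ∎

## D Planting the Trap

Fix a background in $H$ and put $\tau=e^{-L^3}$. We write $A\gtrsim B$ for $A\ge e^{-O(L^2)}B$. Factors such as $m$, $R$ and $1/\theta$ are absorbed by this notation, and they are negligible against $1/\tau$.

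### D.1 Clumps

At each node $x$ we plant a *clump*, made of a core and a family of levers.

The *core* is the model core scaled by $\tau^3$ and centered at $x$. A trap site $a$ carries a group of $m$ *trap points* $a+j\tau^5e$, $1\le j\le m$. Each key and each shield carries a group of $q$ points.

A *lever* has an owner $y$, a pivot $a$ and a size. Its *axis* is a unit vector $v\in\Pi$ orthogonal to $y-a$. Its two *ends* are the points
$$c^\pm=a\pm\tau v+\kappa\,\frac{y-a}{|y-a|},\qquad0\le\kappa\le\tau^2,$$
with $\kappa$ chosen so that $|y-c^\pm|=|y-a|$. Each end carries a group with as many points as the size. The levers at $x$ are of two kinds.

- *Partner levers.* For each $i$, each of the two trap sites of the $i$-th partner owns a lever of size $g_i$. Its pivot is the trap site of $x$ nearer to that partner.
- *Background levers.* Choose exactly $N$ background points, including all suspects for $x$. Each owns a lever of size $2m^2$ with pivot $x$.

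We will *tune* the points of keys and partner levers by displacements $O(m\tau^5)$, and the points of background levers by displacements $O(\tau^3)$. Each clump then has exactly $D$ points, all within $2\tau$ of its node.

Below, "before" and "after" refer to distance from an observing point, which itself has rank $0$. Ties between two trap points, or between two non-trap points, do not affect the argument.

**Lemma 8 (Neutrality).** *Consider a lever at $x$ with owner $y$. Let the observer $z$ be a background point or a point in the clump of a partner of $x$. The following hold for every tuning.*

*(i) If $z$ is neither $y$ nor in the same core as $y$, then one end group is before the whole core at $x$ and the other is after it.*

*(ii) If $z$ is in the same core as $y$ but not in the group at $y$, then one end group is before the group at the pivot and the other is after it.*

*Proof.* Since $|y-c^\pm|=|y-a|$,
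$$|z-c^\pm|^2-|z-a|^2=2\langle y-z,c^\pm-a\rangle=\pm2\tau\langle y-z,v\rangle+O(\tau^2|y-z|).\tag{5}$$
We claim that $|\langle y-z,v\rangle|\gtrsim|y-z|$.

If $y$ and $z$ do not belong to one clump, then (H5) and Lemma 6(a) give
$$|\langle y-z,v\rangle|=|\langle a-z,v\rangle|\ge\frac{|\det(z-a,y-a)|}{|y-a|}\gtrsim1.$$

Otherwise both belong to the clump of a partner $x'$, say the $i$-th. Then $v$ is within $O(\tau^3)$ of a unit normal to $u_i$ in $\Pi$. If $z$ is in the core, the claim follows from (M2). If $z$ is on a lever with axis $v'$ and owner $y'$, then $y-z=\pm\tau v'+O(\tau^2)$ and
$$|\langle v,v'\rangle|\ge\frac{|\langle u_i,y'-x'\rangle|}{|y'-x'|}-O(\tau^3)\gtrsim1.$$
The last step uses (H5) when $y'$ is a background point, and the shortness of $I$ otherwise. This proves the claim.

By (5), the distances $|z-c^\pm|$ lie on opposite sides of $|z-a|$, with margin $\gtrsim\tau|y-z|$. In case (i) the margin is $\gtrsim\tau^2$, while the core and the displacements have size $O(\tau^3)$. In case (ii) it is $\gtrsim\tau^4$, while the groups concerned have size $O(m\tau^5)$. ∎

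**Lemma 9 (Interleaving).** *Let $y$ be a trap site. Let $a,c$ be either the other trap site of its core and the key of $y$, or the pivot and an end of a lever owned by $y$. The group at $c$ can be tuned so that all $m$ points at $y$ see it interleaved with the group at $a$ in any prescribed pattern.*

*Proof.* In both cases $|y-a|=|y-c|=:r\ge2\tau^3$. Let $u,u'$ be the unit vectors from $y$ to $a$ and $c$. Then $|\langle u,e\rangle|\ge1/2$ and $\langle u-u',e\rangle=O(\tau)$. For a key this follows from the model coordinates. For a lever it follows from (M3) and $|u-u'|=O(\tau)$.

Let $t=O(m)$. Up to errors $O(m^2\tau^6)$, the distances from $y+j\tau^5e$ to $a+j'\tau^5e$ and to $c+t\tau^5u'$ are
$$r-j\tau^5\langle u,e\rangle+\tau^5j'\langle u,e\rangle\qquad\text{and}\qquad r-j\tau^5\langle u,e\rangle+\tau^5t.$$
For each point of the group at $c$, choose $t$ in the desired position relative to the numbers $j'\langle u,e\rangle$, at distance at least $1/4$ from all of them. The resulting pattern does not depend on $j$. ∎

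### D.2 Isolation

**Lemma 10 (Isolation).** *The clumps can be tuned so that no edge of $NN_S$ joins a trap point and a non-trap point. This remains true if each planted point is then moved by at most $\tau^6$.*

*Proof.* We go through all observers and ranks. Each key and each lever is tuned only once, for the site or point to which it belongs.

*Planted observers, low ranks.* A trap point sees its own group at ranks $0,\dots,m-1$. It sees the other trap group of its core, together with its own key, at ranks $m,\dots,2m+q-1$. There are at most $m$ low ranks. By Lemma 9 we can tune the key so that all of them are held by trap points.

A point of a key or shield sees its own $q$ points before any trap point. Now take a point of a lever, lying in direction $w$ from its node. Some model shield has inner product at least $10$ with $w$, while the model trap sites have norm $1$. So this observer sees the $q$ points of that shield before any trap point. In both cases no low rank is held by a trap point.

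*Planted observers, high ranks.* Let $z$ be in the clump at $x'$, and let $x$ be the $i$-th partner of $x'$. By Lemma 6(a),(c) and (H5), $z$ sees the clump at $x$ as $D$ consecutive ranks, beginning at
$$M=\eta(B(x',r_i))+D\,|X\cap B(x',r_i)|.$$
By Lemma 6(d) and (H2), $|M-t_i|\le\Delta$. Put $M_0=M+dq+G$. The definitions of $t_i$ and $g_i$, together with (2), give
$$W_i\subseteq[M_0+m,\ M_0+g_i],\qquad M_0+g_i<M+(d+2)q<M+D.\tag{6}$$
In particular, every rank in $W_i$ falls in the clump at $x$.

Suppose $z$ is not a trap point. By (M1) and Lemma 8, the nearer trap group at $x$ is preceded within its clump by exactly $dq$ shield points and $G$ lever points. It therefore occupies ranks $M_0,\dots,M_0+m-1$. The farther trap group has ranks at least $M+(d+2)q$. By (6), both groups miss $W_i$.

Suppose $z$ is a trap point. Lemma 8 applies to every lever at $x$ except the one owned by the site of $z$. Using Lemma 9, put one end group of that lever wholly before the pivot group, and interleave the other with it. The pivot group can then occupy any $m$ of the ranks $M_0,\dots,M_0+m+g_i-1$. By (6), we can make these include $W_i$.

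*Background observers.* Fix $y\in\eta$ and a node $x$. By (H5), $y$ sees the clump at $x$ as a block of consecutive ranks. This block is preceded by $\eta(B(y,|y-x|))$ background points and by some whole clumps. Also by (H5), different groups of the core are not interleaved.

Suppose $y$ owns no lever at $x$, so it is not a suspect. By Lemma 8, each trap point at $x$ has rank
$$\eta(B(y,|y-x|))+\alpha D+G+\beta q+\gamma$$
for some $\alpha,\beta,\gamma$ as in (4). If $|y-x|\le8dR$, this rank is not in $S$, by the definition of a suspect. If $|y-x|>8dR$, the ball $B(y,|y-x|)$ contains a cell, so the rank exceeds $K$.

Suppose $y$ owns a lever at $x$. Displace its points along their lines of sight from $y$, so that one end group and $j$ points of the other are before the core and the rest are after it. The $2m$ trap points at $x$ then have ranks $P+j$, for a set $P$ that by Lemma 8 does not depend on any other tuning. At most $2m^2$ values of $j$ make $P+j$ meet $S$. Choose $j\in\{0,\dots,2m^2\}$ avoiding them.

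All distance comparisons used above have margin $\gtrsim\tau^5$, so they survive displacements of size $\tau^6$. ∎

## E Proof of the Lower Bound

Let $F$ be the set of configurations in $Q$, without ties, that have the following three properties:

- There are at most $3\operatorname{Vol}Q$ points.
- Every cell has more than $K$ points.
- The graph $NN_S$ has a trap contained in $B(0,R)$.

Such a trap survives the addition of points outside $Q$. To see this, let $z$ belong to it. The $K$ nearest neighbors of $z$ are within $\sqrt dR$, so they do not change. If $|y-z|\le9dR$, then $B(y,|y-z|)\subset Q$, so the rank of $z$ from $y$ does not change. If $|y-z|>9dR$, that ball contains a cell, so the rank exceeds $K$.

**Proposition 11 (Probability of a Trap).** $\Pr[\eta\in F]\ge e^{-L^8}$.

*Proof.* Let $j=2^hD\le L^4$ be the number of planted points. By Lemma 10, for each $\eta\in H$, the tuples $(z_1,\dots,z_j)$ whose insertion gives a configuration in $F$ have volume at least $\tau^{6dj}$. By the Mecke formula,
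$$\tau^{6dj}\Pr[H]\ \le\ \mathbb E\int_{Q^j}\mathbf 1_F(\eta\cup\{z_1,\dots,z_j\})\,dz\ \le\ (3\operatorname{Vol}Q)^j\Pr[\eta\in F].$$
Since $\log(1/\tau)=L^3$ and $\log\operatorname{Vol}Q=O(L)$, Lemma 7 gives $\Pr[\eta\in F]\ge e^{-O(L^7)}\ge e^{-L^8}$. ∎

*Proof of Theorem 2.* Take $\delta=1/(20C)$ and assume $\epsilon<1$. The hypothesis gives $L^8=o(\log n)$ and $\operatorname{Vol}Q=n^{o(1)}$.

Choose $\lfloor n^{1-\epsilon/2}\rfloor$ points $\xi$ from a regular grid so that, for large $n$, the cubes $\xi+(nf(\xi))^{-1/d}Q$ are disjoint and lie in $[0,1]^d$. Their union has $f$-mass $\pi_n\to0$. The total variation distance between the laws $\operatorname{Bin}(n,\pi_n)$ and $\operatorname{Poisson}(n\pi_n)$ is at most $\pi_n$ (Barbour and Hall, 1984). So, with error $o(1)$, we may replace the sample in this union by a Poisson process of intensity $nf$.

Rescale each cube to $Q$. Since $f$ is Lipschitz, the intensity becomes $1+O(n^{-1/d+o(1)})$. A configuration in $F$ has $n^{o(1)}$ points, so on $F$ the likelihood ratio with respect to the unit-rate process is $1+o(1)$, uniformly. By Proposition 11, the cubes realize $F$ independently, each with probability at least $n^{-o(1)}$.

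By Chernoff's bound, with probability tending to one at least $n^{1-\epsilon}$ of the cubes realize $F$. Each of these contains a component of $NN_{S_n}(V_n)$. ∎
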